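\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\tin}{t_{\rm in}}

\title{Dynamical Systems and DCA for Nonconvex Quadratic Programs\\ Have Superpolynomial Smoothed Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that perturbing the data does not make the projected dynamical system or the DC algorithm efficient on indefinite quadratic programs. We construct a program on the unit box in $\mathbb R^n$ on which both methods need time $n^{\Omega(\log n/\log\log n)}$ to approach a local minimizer. The bound survives every perturbation, of a fixed inverse polynomial size, of all coefficients of the objective, including the zero ones. It holds from most initial points and, on a smaller set of initial points, for every parameter of the dynamical system. Hence neither method has polynomial smoothed complexity, unlike local search for binary quadratic programs. In the construction, the trajectory measures the perturbation and cancels it, one scale after another.
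\end{abstract}

\section{Introduction}\label{S1}

We study the running time of two local methods for the \textit{indefinite quadratic program} (IQP)
\begin{equation}\label{QP}
\min\Big\{f(x)=\frac12x^\top Qx+q^\top x \;\Big|\; x\in C\Big\},\qquad C=[0,1]^n,
\end{equation}
where $Q$ is a symmetric matrix and $q\in\mathbb R^n$. A lower bound for the box is also a lower bound for the class of linearly constrained programs.

Even local solutions of IQPs are hard to compute in the worst case. Finding a local minimizer over a polytope is NP-hard~\cite{AZ}. Finding a Karush-Kuhn-Tucker (KKT) point of~\eqref{QP} is CLS-complete~\cite{FGHS}; see~\cite{DFI} for programs with polynomially bounded coefficients. Local methods are nevertheless successful in practice. A standard one is the projection DC algorithm (DCA)~\cite{PLA}, which is gradient projection with step $1/\rho$ for some $\rho>\lambda_{\max}(Q)$. The error bound of Luo and Tseng~\cite{LT} gives its asymptotic linear convergence, but does not tell when the linear regime begins.

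The continuous counterpart of DCA is the system of Antipin~\cite{Antipin}, which Pappalardo, Thieu, and Yen~\cite{PTY} applied to IQPs. Thieu~\cite{Thieu} proved that its trajectories approach the KKT set for every $\rho>0$, and gave an example where it does better than DCA. For positive definite $Q$ and $\rho>\lambda_{\max}(Q)/4$, he showed that accuracy $\eps$ is reached in time $O(\log(1/\eps))$. For indefinite $Q$ his estimate gives no stopping time~\cite[Remarks~1 and~4]{Thieu}.

There is no polynomial estimate for all instances. \v{S}\'{\i}ma and Orponen~\cite{SO} found exponential transients in symmetric Hopfield networks, which are systems of the same form. However, their coefficients have exponentially different sizes. The usual test of such examples is the \textit{smoothed analysis} of Spielman and Teng~\cite{ST}. One adds noise of size $\sigma$ to every coefficient and asks whether the running time becomes polynomial in $n$ and $1/\sigma$.

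Related problems suggest a positive answer. For quadratic programs in binary variables with all coefficients perturbed, Angel, Bubeck, Peres, and Wei~\cite{ABPW} proved that, with high probability, every improving sequence of single flips has polynomial length. Cortild and Cartis~\cite{CC} obtained smoothed linear rates for convex problems under Wishart perturbations. The superpolynomial smoothed lower bounds for policy iteration~\cite{CY} and for 3-FLIP~\cite{MS} rely on a sparse structure that the noise must preserve. We know of no earlier bound of this kind for~\eqref{QP} with all coefficients perturbed.

We prove that the answer is negative for both methods. There is a ball of instances, of radius $n^{-60}$, on \textit{all} of which they need time $n^{\Omega(\log n/\log\log n)}$ to approach a local minimizer. The initial point need not depend on the perturbation: it can be the center of the box or a random point. In particular, no estimate polynomial in $n$, $1/\sigma$, and $\log(1/\eps)$ holds for typical perturbations, and the freedom to choose $\rho$ does not restore one.

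The difficulty is that a long descent has to use very small movements, which the noise should drown. We arrange the variables in levels of decreasing size. Each level measures the effect of the noise on the deeper levels, cancels most of it, and then runs the next level about $\sqrt n$ times. The cancellation creates new and smaller errors, which the next level cancels in turn. Several ingredients are borrowed: separation of scales in a symmetric network~\cite{SO}, offset trimming by successive approximation from circuit design, self-timed arbiters~\cite{Seitz}, and hierarchical error correction~\cite{Gacs}.

Section~\ref{S2} isolates the properties of the two methods that we use. The lower bound is stated and proved in Section~\ref{S3}. Two small examples in Section~\ref{S4} illustrate the mechanism, and Section~\ref{S5} discusses what remains open.

\section{Preliminaries}\label{S2}

We write $\|\cdot\|$ for the maximum norm and $d(\cdot,\cdot)$ for the corresponding distance. The Euclidean projection $P_C$ truncates each coordinate to $[0,1]$. Put
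\[
h(x)=x-\nabla f(x),\qquad \bar h(x)=P_C(h(x)).
\]
We call $h_v$ the \textit{input} of the variable with index $v$. A point $x$ is a KKT point of~\eqref{QP} if and only if $x=\bar h(x)$.

For $x^0\in C$, $\rho,\eta>0$, and $\omega\in(0,1]$, we consider the system
\begin{equation}\label{flow}
\eta\,\dot x(t)=P_C\big(x(t)-\rho^{-1}\nabla f(x(t))\big)-x(t),\qquad x(0)=x^0,
\end{equation}
and its Euler discretization
\begin{equation}\label{dca}
x^{m+1}=(1-\omega)x^m+\omega P_C\big(x^m-\rho^{-1}\nabla f(x^m)\big).
\end{equation}
DCA is the case $\omega=1$, $\rho>\lambda_{\max}(Q)$.

\begin{theorem}\label{known}
{\rm (See~\cite[Theorems~2.1 and~2.3]{PTY} and~\cite[Theorem~5]{Thieu})}
System~\eqref{flow} has a unique solution on $[0,\infty)$, and this solution stays in $C$. If~\eqref{QP} has finitely many KKT points, then the solution converges to one of them.
\end{theorem}

Both schemes have three properties. Each variable follows its input, it cannot fall too quickly, and its upward jumps are small.

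\begin{definition}
Fix $\Theta>0$. A right-continuous path $x:[0,\infty)\to C$ with left limits is \textit{$\eps$-admissible} if the following hold for every index $v$ and all $0\le s<t$.
\begin{itemize}
\item[(A1)] If $\bar h_v(x(\cdot))$ stays in a closed interval $B\subset[0,1]$ on $[s,t)$, then $d(x_v(t),B)\le d(x_v(s),B)+\eps$. If moreover $t\ge s+\Theta$, then $d(x_v(t),B)\le\eps$.
\item[(A2)] If $x_v\le\beta$ and $h_v\ge-\beta$ on $[s,t)$, then $x_v(t)\ge x_v(s)-2\beta(t-s+1/n)-\eps$.
\item[(A3)] $x_v(t)\le x_v(t^-)+\max\{h_v(x(t^-)),0\}/n+\eps$.
\end{itemize}
\end{definition}

\begin{lemma}\label{adm}
Let $4e^{-\Theta}\le\eps$. The solution of~\eqref{flow}, with time measured in units of $\eta\max\{1,\rho\}$, is $(\eps/2)$-admissible. If $\rho\ge n$ and $\tau=\omega/\rho$, then so is the path $t\mapsto x^{\lfloor t/\tau\rfloor}$ given by~\eqref{dca}.
\end{lemma}

\begin{proof}
In the new time, $\dot x_v$ is the median of $-\rho x_v$, $h_v-x_v$, $\rho(1-x_v)$ if $\rho\ge1$. It is the median of $-x_v$, $(h_v-x_v)/\rho$, $1-x_v$ if $\rho<1$. In both cases $\dot x_v$ has the sign of $\bar h_v-x_v$ and at least its modulus. So $d(x_v,B)$ decays at least like $e^{-t}$, which gives (A1). The inequality $\dot x_v\ge-\max\{x_v,x_v-h_v\}$ gives (A2), and continuity gives (A3).

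Under the hypothesis of (A1), one step of~\eqref{dca} multiplies $d(x_v,B)$ by at most $1-\tau$. A step lowers $x_v$ by at most $\tau\max\{x_v-h_v,0\}$ and raises it by at most $\tau\max\{h_v,0\}$. The number of steps in $(s,t]$ differs from $(t-s)/\tau$ by less than one, and $\tau\le1/n$. The three properties follow.
\end{proof}

\begin{lemma}\label{freeze}
Let $x(\cdot)$ be $(\eps/2)$-admissible. Suppose that $x^*\in C$ satisfies $\|x^*-x(t_*)\|\le\eps/2$ and $\|x^*-\bar h(x^*)\|\le\eps$. Then the path equal to $x(t)$ for $t<t_*$ and to $x^*$ for $t\ge t_*$ is $\eps$-admissible.
\end{lemma}

\begin{proof}
For $t\le t_*$ we lose at most $\eps/2$ in each inequality. Let $t>t_*$. The hypothesis of (A1) gives $\bar h_v(x^*)\in B$, so $d(x^*_v,B)\le\eps$. Property (A2) is trivial if $s\ge t_*$ and otherwise follows from the case $t=t_*$. Property (A3) is trivial.
\end{proof}

We often use the following continuity argument, which we call \textit{persistence}. Suppose that finitely many inequalities on $x$ hold strictly at time $s$, and that their validity on $[s,t)$ implies their strict validity at $t$. By right-continuity, they then hold for as long as this implication is available.

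\section{Main Results}\label{S3}

Put
\[
\sigma=n^{-60},\qquad T=n^{\ln n/(31\ln\ln n)}.
\]

\begin{theorem}\label{main}
For every sufficiently large $n$ there are a symmetric matrix $\bar Q\in[0,1]^{n\times n}$, a vector $\bar q\in[-1,1]^n$, and a point $\bar x\in C$ with the following property. Let the symmetric matrix $Q$ and the vector $q$ differ from $\bar Q$ and $\bar q$ by at most $\sigma$ in each entry. Consider either
\begin{itemize}
\item[{\rm(i)}] scheme~\eqref{flow} or~\eqref{dca}, with $\rho\ge n^{-20}$ and any $x^0\in C$ such that $x^0_1\ge1/n$; or
\item[{\rm(ii)}] scheme~\eqref{flow}, with any $\rho>0$ and any $x^0\in C$ such that $\|x^0-\bar x\|\le\sigma$.
\end{itemize}
Then each point $x(t)$ with $t\le\eta T$, respectively each point $x^m$ with $m\le T$,
\begin{itemize}
\item[{\rm(a)}] is at distance more than $T^{-15}$ from every local minimizer of~\eqref{QP};
\item[{\rm(b)}] is at distance at least $n^{-8}$ from the limit of the scheme, if the scheme converges to a local minimizer.
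\end{itemize}
Moreover, $\lambda_{\max}(Q)>n^{-20}$, so case {\rm(i)} includes DCA with every permitted value of $\rho$.
\end{theorem}

Corollary~\ref{smoothed} will show that the hypothesis of (b) holds almost surely for random data and initial points. We first describe the instance.

\subsection{The instance}

We use the parameters
\begin{gather*}
\kappa=n^{-7},\qquad R=\lceil\sqrt n\,\rceil,\qquad K=\Big\lfloor\frac{\ln n}{15\ln\ln n}\Big\rfloor,\qquad \eps=\kappa^{K+10},\\
\Theta=\ln^2n,\qquad L=\lceil\ln^5n\rceil,\qquad \delta_k=21^kn^{-1/2}.
\end{gather*}
Then $\ln(1/\eps)=o(\Theta)$ and $\delta_K=o(1)$. All asymptotic notation refers to $n\to\infty$ and is uniform in everything else.

The variables are divided into \textit{levels} $V_0,V_1,\dots,V_K$. We write $V_{>k}$, $V_{\ge k}$, $V_{<k}$ for the corresponding unions. A level $k\ge1$ has four kinds of variables $v$, each with a nominal size $\alpha_v$:
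\[
\begin{array}{c|cccc}
v&\textit{cells }b_0,\dots,b_J&\textit{holders }a_1,\dots,a_J&\textit{switches}&\textit{sensors}\\ \hline
\alpha_v&\kappa^k&n^{-1}\kappa^k&n^{-2}\kappa^k&n^{-3}\kappa^k
\end{array}
\]
The number $J$ depends on $k$. For $v\in V_\ell$ and $1\le k\le\ell$, put
\[
\alpha_{v,k}=\kappa^{\min\{\ell,k+1\}-\ell}\alpha_v .
\]
This is the input that $v$ should receive from outside $V_{\ge k}$ when level $k$ starts. We have $\alpha_{v,k}=\alpha_v$ if $\ell\le k+1$, and $\alpha_{v,k+1}=\kappa\alpha_{v,k}$ if $\ell\ge k+2$.

The off-diagonal entries of the matrix are the positive weights $W_{uv}=W_{vu}$ of the edges of a graph. We build the levels in the order $K,K-1,\dots,1$. In level $k$ we use two standard edges.
\begin{itemize}
\item ``$u$ \textit{suppresses} $v$'' means $W_{uv}=2\alpha_{v,k}/\alpha_u$. This is used only when $\alpha_{v,k}\le\alpha_u/n$.
\item ``$u$ is \textit{locked} to $v$'' means $W_{uv}=100\max\{\alpha_u/\alpha_v,\alpha_v/\alpha_u\}$.
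\end{itemize}

\noindent\textbf{The clock.} For $1\le j\le J$, the cell $b_{j-1}$ suppresses $a_j$, and $a_j$ is locked to $b_j$. The cells will rise one after another. They execute a program of $M$ instructions. The $m$th instruction is attached to the cell with index $j=mL$, and $J=(M+1)L$. An instruction adds one edge:
\begin{itemize}
\item \textit{open $u$}: the holder $a_{j+1}$ suppresses the switch $u$;
\item \textit{close $u$}: the cell $b_j$ suppresses the switch $u$;
\item \textit{wait for $e$}: the cell $b_j$ is locked to the sensor $e$.
\end{itemize}
A cell locked to a sensor is called a \textit{gate}. If $k\ge2$, the level contains $R$ \textit{return sensors}, all suppressed by $b_J$.

A \textit{mask} for a subset of $V_{>k}$ is a switch of level $k$ that suppresses every member of this subset. Each level has a mask $p_0$ for all of $V_{>k}$, which needs no opening instruction. Let $O_k$ consist of the holders, the sensors, and the mask $p_0$ of level $k$.

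The program of level $K$ is empty. For $k<K$ it has two parts.

\medskip\noindent\textbf{Part 1: calibration.} Treat the variables $v\in V_{\ge k+2}$, called \textit{targets}, one after another. For a target $v$, open a new mask for $V_{>k}\setminus\{v\}$ and then close the preceding mask (initially $p_0$). Next perform one \textit{comparison} for each of the numbers
\[
U_i=2\kappa^{-1}(4/5)^{i-1},\qquad i=1,2,\dots,\qquad\text{as long as } U_i\ge20\delta_k .
\]
The comparison for $U=U_i$ uses new switches $c_1,c_2,c_3,c_4$ and a new sensor $e$. The pairs $c_1c_2$, $c_2c_3$, $c_3c_4$ are locked, and both $c_1$ and $c_2$ suppress $e$. There are two further edges, the \textit{probe} $c_1v$ and the \textit{trimming edge} $c_4v$, with weights
\begin{equation}\label{probe}
W_{c_1v}=\frac{\alpha_{c_1}}{(1+U/2)\,\alpha_{v,k+1}},\qquad
W_{c_4v}=\frac{U\alpha_{v,k+1}}{4\alpha_{c_4}} .
\end{equation}
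The instructions are: open $c_1$; open $c_2$; wait for $e$; open $c_3$; open $c_4$; close $c_1$.

\medskip\noindent\textbf{Part 2: calls.} There are $R$ \textit{calls}. Each uses a new mask $p$ for $V_{>k}\setminus O_{k+1}$ and a new mask $p'$ for the single cell $b_0$ of level $k+1$. Its instructions are: open $p$; open $p'$; in the first call only, close the mask left open by Part~1; close $p$; close $p'$. If the last of these is attached to $b_{j-1}$, then we lock $b_j$ to a return sensor of level $k+1$. Different calls use different return sensors.

\medskip
There are $O(\ln n)$ comparisons per target, so $|V_{\ge k}|+R\le(\ln n)^7(|V_{>k}|+R)$. Hence $|V_{\ge1}|\le R(\ln n)^{7K}\le Rn^{7/15}<n$. The remaining variables form $V_0$. One of them, denoted by $z$, is the first coordinate. It is joined to each $v\in V_{\ge1}\setminus O_1$ with weight $n^2\alpha_{v,1}$, except that the weight is $n^4\alpha_{b_0}$ for the cell $b_0$ of level~1. The other members of $V_0$ have no edges.

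Let $Q^\circ$ have off-diagonal entries $W_{uv}$ and diagonal entries $1$, except that $Q^\circ_{zz}=0$. Put $q^\circ_v=-\alpha_{v,1}$ on $V_{\ge1}$, $q^\circ_z=n^{-2}$, and $q^\circ_v=1$ on $V_0\setminus\{z\}$. Every weight is at most $\kappa^{-3}$, and every trimming weight is at most $\nu:=n^2\kappa$. We define
\[
(\bar Q,\bar q)=\kappa^3(Q^\circ,q^\circ),\qquad \bar x_v=\alpha_v\ \ (v\in O_1),\qquad \bar x_v=0\ \ (v\notin O_1).
\]

Dividing $f$ and $\rho$ by $\kappa^3=n^{-21}$ changes neither scheme. So, until the end of the proof of Theorem~\ref{main}, we take $Q=Q^\circ+E$ and $q=q^\circ+\zeta$, where the entries of $E$ and $\zeta$ have modulus at most $\sigma\kappa^{-3}\le\kappa^5$. In case (i) we now have $\rho\ge n$.

\subsection{The behavior of one level}

Fix an $\eps$-admissible path and a level $k\ge1$, and write $\delta=\delta_k$. For $v\in V_{\ge k}$ put $\hat x_v=x_v/\alpha_{v,k}$ and $\hat h_v=h_v/\alpha_{v,k}$. Define the \textit{external input}
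\[
g_{v,k}(x)=-q_v-(Ex)_v-\sum W_{uv}x_u ,
\]
where the sum is over the edges $uv$, other than locks, with $u\in V_{<k}$. Since the weights are positive, $h_v\le g_{v,k}$. We say that $v$ is
\[
\textit{blocked}\ \text{ if } h_v\le0,\qquad \textit{off}\ \text{ if } x_v\le2\kappa^{k+7},\qquad \textit{on}\ \text{ if } |\hat x_v-1|\le2\delta .
\]
The first two terms apply to variables of any level.

Given an interval $I=[\tin,t_{\rm out})$, possibly unbounded, let $t_j$ be the first time in $I$ at which $\hat x_{b_j}\ge0.1$. We say that $b_j$ \textit{fires} at $t_j$. If there is no such time, we put $t_j=\infty$.

\begin{definition}
The interval $I$ is a \textit{run} of level $k$ if the following hold.
\begin{itemize}
\item[(R1)] On $I$ we have $|g_{v,k}/\alpha_{v,k}-1|\le\delta$ for all $v\in V_{\ge k}$. For the cell $b_0$ of level $k$, the lower bound on $g_{v,k}$ is required only from time $\tin+3\Theta$.
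\item[(R2)] At time $\tin$, the holders of level $k$ and its mask $p_0$ are on, its sensors satisfy $\hat x_v\le1+2\delta$, and $x_v\le\kappa^{k+7}$ for $v\in V_{\ge k}\setminus O_k$.
\item[(R3)] There is a set $Z\supset V_0$, consisting of members of $V_{<k}$ and return sensors of level $k$, which is blocked on $I\cap[\tin+3\Theta,t_J)$. Every edge that meets $V_{<k}$ and is not a trimming edge has an end in $Z$.
\end{itemize}
The run \textit{finishes} if $t_J<\infty$.
\end{definition}

In this subsection $I$ is a run, and all assertions concern times in $I$. We begin with some direct consequences of the definitions.

By (A1), (R1), and (R2), we have $\hat x_v\le1+3\delta$ on $V_{\ge k}$. A variable that has been blocked for time $\Theta$ is at most $\eps$. It remains off as long as it is blocked, and so does a member of $V_{\ge k}\setminus O_k$ that has been blocked since $\tin$. The edges from all variables that are off contribute at most $\kappa^{k+3}$ to any input.

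The \textit{rivals} of $u\in V_k$ are the variables locked to $u$ and, if $u$ is a switch $c_1$, its target. Put $H_u=\alpha_u^{-1}\sum W_{uw}x_w$, where the sum is over the rivals of $u$. The variables suppressed by $u$, and the target if $u$ is a switch $c_4$, contribute at most $5/n$ to $\hat h_u$ in total. Hence, with the exception for $b_0$ made in (R1),
\begin{equation}\label{master}
\Big|\,\hat h_u-\Big(1-2\sum_{w\in V_k\text{ suppresses }u}\hat x_w-H_u\Big)\Big|\le\frac32\delta\qquad(u\in V_k).
\end{equation}

If $\hat x_u\ge0.7$, then every variable suppressed by $u$ is blocked. If $\hat x_u\ge0.02$, then every rival of $u$ in $V_{\ge k}$ is blocked. For a probe, $\hat x_{c_1}\ge1/n$ already blocks the target $v$. Indeed, $(1+U/2)\kappa\le2$ and $\alpha_{c_1}\ge n^5\alpha_{v,k}$, so~\eqref{probe} gives $W_{c_1v}x_{c_1}\ge\frac12n^{10}\hat x_{c_1}\alpha_{v,k}$.

The first lemma says that a variable which has reached $0.1$ does not turn back.

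\begin{lemma}\label{latch}
Let $u\ne b_0$ be a cell or a switch of level $k$. Suppose that the members of $V_k$ which suppress $u$ are off on $[s_0,s_1)\subset I$, and that $\hat x_u(t)\ge0.1$ for some $t\in[s_0,s_1)$. Suppose also that $t\ge s_0+\Theta$ or that $u$ is off at $s_0$. Then the rivals of $u$ are blocked on $[t,s_1)$, and $u$ is on throughout $[t+2\Theta,s_1)$.
\end{lemma}

\begin{proof}
Let $s\ge s_0$ be the least time such that $\hat x_u\ge0.02$ on $[s,t]$. The rivals are blocked on $[s,t]$. If $s=s_0$, then $t\ge s+\Theta$, so $H_u(t)=o(1)$.

If $s>s_0$, then (A3) gives $\hat x_u(s)\le0.02+o(1)$. By (A1), $\hat h_u>0.09$ at some time in $[s,t)$. At that time $H_u\le0.91+o(1)$ by~\eqref{master}. Blocked variables rise by at most $\eps$, so $H_u(t)\le0.92$.

In both cases, for as long as $\hat x_u\ge0.02$ after $t$, the rivals are blocked, $H_u\le0.93$, $\hat h_u\ge0.06$, and hence $\hat x_u\ge0.05$. By persistence this continues until $s_1$. So the rivals are off from $t+\Theta$, and~\eqref{master} and (A1) give the last assertion.
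\end{proof}

\begin{lemma}\label{clock}
The clock has the following properties.
\begin{itemize}
\item[{\rm(a)}] Up to time $t_j$, for every $i>j$, we have $\hat x_{a_i}\ge0.79$ and the cell $b_i$ is blocked and off.
\item[{\rm(b)}] $t_{j+1}\ge t_j+1/6$.
\item[{\rm(c)}] For $j\ge1$, the rivals of $b_j$ are blocked from $t_j$. From $t_j+2\Theta$, the cell $b_j$ is on and the variables it suppresses are blocked. These are off from $t_j+3\Theta$.
\item[{\rm(d)}] If $I$ is unbounded and the run does not finish, then the first cell that never fires is a gate whose sensor is not eventually off.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Suppose that $\hat x_{b_j}<0.1$ and the later cells are off. Then $\hat h_{a_i}\ge0.8-o(1)$ for all $i>j$, by~\eqref{master}. These holders in turn block the later cells. Now use (R2) and persistence.

(b) As long as $\hat x_{a_{j+1}}\ge0.02$, the cell $b_{j+1}$ stays blocked and off, so $\hat h_{a_{j+1}}\ge-2$. By (a) and (A2), $\hat x_{a_{j+1}}(t)\ge0.79-4(t-t_j)-o(1)$. This exceeds $0.1$ for $t\le t_j+1/6$.

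(c) Apply Lemma~\ref{latch} with $s_0=\tin$.

(d) By (R1), $b_0$ is on from $\tin+4\Theta$. If $b_{j-1}$ is eventually on, then $a_j$ is eventually off. If $b_j$ has no sensor, or its sensor is eventually off, then $\hat h_{b_j}=1-o(1)$ eventually, and $b_j$ fires.
\end{proof}

Consider an instruction attached to $b_j$. A switch that it opens is blocked and off until $t_j$, and the opening holder is off from $t_j+3\Theta$. For a switch that it closes, the closing cell is off until $t_{j-1}$, and the switch is blocked and off from $t_j+3\Theta$. We call $[t_j+3\Theta,t_{j+L-1})$ the \textit{pause} after the instruction. By (b) it is much longer than $\Theta^2$, so (A1) can be applied several times in succession within it. In particular, a mask turns on during the pause after its opening and stays on until its closing begins.

By (R1), the external inputs are known up to the relative error $\delta$. The next lemma shows that their variation in time is far smaller. This is what makes calibration possible.

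\begin{lemma}\label{steady}
For each $v\in V_{\ge k}\setminus Z$ there is a constant $\gamma_v$ such that
\[
|g_{v,k}(x(t))-\gamma_v|\le\frac\kappa n\,\alpha_{v,k}\qquad\text{for } \tin+3\Theta^2\le t<t_J .
\]
\end{lemma}

\begin{proof}
Let $S=V_{<k}\setminus Z$. By Brouwer's theorem there is $y\in C$, vanishing outside $S$, with $y_u=\bar h_u(y)$ for $u\in S$. From time $\tin+4\Theta$, the members of $Z$ are at most $\eps$. Every edge at a member $u$ of $S$ is a trimming edge or ends in $Z$, so
\[
|\bar h_u(x)-y_u|\le n(\nu+\kappa^5)\|x-y\|+n\kappa^{-3}\eps .
\]
Outside $S$ we have $|x_w-y_w|\le2\kappa^k$. Thus, by (A1), a bound $\|x-y\|\le m$ with $m\ge4\kappa^k$ improves to $m/2$ after time $\Theta$. After at most $\Theta$ such steps, $\|x-y\|\le4\kappa^k$. From then on, $E$ and the edges from $Z$ together contribute at most $\kappa^{k+4}\le\kappa^2\alpha_{v,k}$ to the difference between any input at $x$ and at $y$.

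Direct each trimming edge from its switch to its target. Let $S_v$ be the set of $u\in S$ from which $v$ can be reached along directed trimming edges through members of $S$. At most one trimming edge leaves each variable. Hence all trimming edges at members of $S_v$ end in $S_v\cup Z\cup\{v\}$. A bound $\max_{u\in S_v}|x_u-y_u|\le m$ therefore improves, after time $\Theta$, to
\[
n\nu m+2\nu\alpha_{v,k}+\kappa^2\alpha_{v,k}+\eps .
\]
This is at most $m/2$ when $m\ge5\nu\alpha_{v,k}$. After at most $\Theta$ further steps the bound is $5\nu\alpha_{v,k}$.

Since $v\notin Z$, every edge from $V_{<k}$ to $v$ comes from $Z$ or is a trimming edge from $S_v$. With $\gamma_v=g_{v,k}(y)$ we obtain
\[
|g_{v,k}(x)-\gamma_v|\le(5n\nu^2+\kappa^2)\alpha_{v,k}\le6n^{-2}\kappa\,\alpha_{v,k}.\qedhere
\]
\end{proof}

By Lemma~\ref{clock}(b), this estimate is in force before the first instruction begins.

Consider a comparison in which $c_2$ is opened at the cell $b_j$. We say that $c_1$, or $c_2$, \textit{wins} if its normalized value is at least $0.1$ at some time from $t_j+4\Theta$ onward, before the gate of the comparison fires.

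\begin{lemma}\label{calib}
The comparisons of level $k$ have the following properties.
\begin{itemize}
\item[{\rm(a)}] The gate of a comparison fires only if there is a winner. If $I$ is unbounded and there is a winner, then the gate fires.
\item[{\rm(b)}] From the pause after the last instruction of a comparison, $c_1$ is blocked and off. Moreover, either $c_3$ stays blocked, or both $c_2$ and $c_4$ stay blocked.
\item[{\rm(c)}] From the pause after the last comparison for a target $v$ until $t_J$,
\[
\Big|\,g_{v,k}-\sum W_{c_4v}x_{c_4}-\alpha_{v,k+1}\Big|\le\Big(20\delta+\frac{11}n\Big)\alpha_{v,k+1},
\]
where the sum is over the comparisons for $v$ in level $k$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The gate is off during the pause after the opening of $c_2$. From $t_j+4\Theta$, while there is no winner and the gate is off, we have $\hat h_e\ge0.6-o(1)$. So, in the absence of a winner, $\hat x_e$ exceeds $0.5$ within that pause, and by persistence $e$ keeps the gate blocked. If there is a winner, then Lemma~\ref{latch} shows that it turns on and stays on at least until the closing of $c_1$ begins. It turns $e$ off, and Lemma~\ref{clock}(d) applies.

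(b) If $c_2$ wins, then by Lemma~\ref{latch} it stays on and blocks $c_1$ and $c_3$. Hence $c_4$ turns on after it is opened, and stays on. If $c_1$ wins, then $c_2$ is off when $c_3$ is opened, so $c_3$ turns on. By Lemma~\ref{latch}, $c_3$ blocks $c_2$ and $c_4$ for the rest of the run, and $c_4$ remains off. In both cases the last instruction closes $c_1$.

(c) Write $\alpha=\alpha_{v,k+1}$. Let $\alpha D_i(t)$ be $g_{v,k}$ minus the trimming terms of the first $i$ comparisons for $v$. We show by induction that there are constants $r_i$ such that, from the end of the $i$th comparison until $t_J$,
\begin{equation}\label{inv}
1\le r_i\le1+U_{i+1},\qquad |D_i-r_i|\le\frac1n\Big(1+\kappa\sum_{l\le i}U_l\Big)\le\frac{11}n .
\end{equation}
This proves (c), because $U_{i+1}<20\delta$ for the last comparison. For $i=0$, Lemma~\ref{steady} and (R1) give~\eqref{inv} with $r_0=\gamma_v/\alpha=(1+o(1))/\kappa$.

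Consider the $i$th comparison, and put $r=r_{i-1}$, $U=U_i$, $\theta=1+U/2$. The open mask keeps $V_{>k}\setminus\{v\}$ off. The other masks, the other switches $c_1$, and the later switches $c_4$ of level $k$ are off. Hence, until the present $c_4$ is opened,
\[
h_v\le(r+11/n)\alpha,\qquad\text{and}\qquad h_v\ge(r-12/n)\alpha\ \text{ while $c_1$ is off}.
\]
So $x_v=(r+O(1/n))\alpha$ by the end of the pause preceding the comparison. By~\eqref{probe}, the target contributes $x_v/(\theta\alpha)$ to $H_{c_1}$.

Suppose that $r\ge(1+3\delta)\theta$. While $c_1$ is off we have $x_v\ge(1+\frac52\delta)\theta\alpha$, and this blocks $c_1$ by~\eqref{master}. By persistence, $c_1$ does not win.

Suppose that $r\le(1-3\delta)\theta$. In the pause after the opening of $c_1$, formula~\eqref{master} gives $\hat h_{c_1}\ge\delta$. After time $\Theta$ we have $\hat x_{c_1}\ge1/n$, so $v$ is blocked. After a further $2\Theta$, the switch $c_1$ is on. By Lemma~\ref{latch}, $c_2$ stays blocked and does not win.

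Since $U\ge20\delta$, we have $3\delta\theta\le0.2U$. If $c_1$ wins, then $r<(1+3\delta)\theta\le1+0.7U$ and $c_4$ stays off. We take $r_i=r$.

If $c_2$ wins, then $r>(1-3\delta)\theta\ge1+0.3U$. Once $c_4$ is open, its neighbors in $V_k$ are off, and the target contributes at most $2n^4\kappa^2\alpha_{c_4}$ to its input. By Lemma~\ref{steady} and (A1),
\[
|x_{c_4}-\gamma_{c_4}|\le\frac{2\kappa}n\,\alpha_{c_4}
\]
from before the closing of $c_1$ until $t_J$. We take $r_i=r-U\gamma_{c_4}/(4\alpha_{c_4})$. The amount subtracted lies between $0.2U$ and $0.3U$, so $1\le r_i\le1+0.8U$. In both cases the error grows by at most $\kappa U/n$, which proves~\eqref{inv}.
\end{proof}

\begin{lemma}\label{call}
Let $b_j$ be the gate of a call, and suppose that $t_{j-1}<\infty$. Then $I'=I\cap[t_{j-1},t_j)$ is a run of level $k+1$. If $b_j$ fires, then this run finishes. If $I$ is unbounded and this run finishes, then $b_j$ fires.
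\end{lemma}

\begin{proof}
Let $b'_0$ and $b'$ be the first and the last cell of level $k+1$, and let $e$ be the return sensor locked to $b_j$. The edges from $V_k$ to $V_{>k}$ are edges of masks, probes, trimming edges, and locks. By (R1) and Lemma~\ref{calib}, during Part~2 we have
\[
g_{v,k+1}\le(1+\delta_{k+1})\alpha_{v,k+1}\qquad(v\in V_{>k}).
\]
The matching lower bound holds whenever the masks of level $k$ that suppress $v$ are off. On $I'$ all masks of level $k$ except $p'$ are off. The mask $p'$ suppresses only $b'_0$ and is off from $t_{j-1}+3\Theta$. This proves (R1) for $I'$.

Before $p$ is closed, it brings all members of $V_{>k}\setminus O_{k+1}$ down to at most $\eps$. No two members of $O_{k+1}$ are adjacent, and $b_j$ is off. So $e$, the holders of level $k+1$, and the mask $p_0$ of that level turn on before the closing of $p$ begins. These holders and this mask block every member of $V_{>k}\setminus O_{k+1}$ except $b'_0$. The cell $b'_0$ is blocked by $p'$, since $\hat x_{p'}\ge0.79$ until $t_{j-1}$ by~\eqref{master}. By persistence this state lasts until $t_{j-1}$, which proves (R2).

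Let $t'$ be the firing time of $b'$ in $I'$. Before $t'$, and while $b_j$ is off, we have $\hat h_e\ge0.8-o(1)$. By persistence, $e$ keeps $b_j$ blocked on $I'\cap[t_{j-1},t')$. Thus $b_j$ can fire only if $t'<\infty$.

For (R3), let $Z'$ consist of $Z$ and the following variables:
\begin{itemize}
\item the holders $a_i$ with $i\le j$ and the cells $b_i$ with $i\ge j$;
\item all masks and all switches $c_1$ of level $k$;
\item for each comparison, $c_3$ or both $c_2$ and $c_4$, according to Lemma~\ref{calib}(b);
\item the sensors locked to the gates $b_i$ with $i<j$.
\end{itemize}
By the preceding paragraph and Lemmas~\ref{clock} and~\ref{calib}, all of them are blocked on $I'\cap[t_{j-1}+3\Theta,t')$. The set $Z$ covers the required edges that meet $V_{<k}$. The first item covers the clock edges, the opening edges of the comparisons, and all edges at $b_i$ for $i\ge j$. The second covers all edges at masks and at switches $c_1$. The third covers the locks $c_2c_3$ and $c_3c_4$. The fourth covers the edges from switches $c_2$ to sensors and the remaining locks of gates. Only trimming edges are left, so (R3) holds.

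Finally, suppose that $I$ is unbounded, $t'<\infty$, and $t_j=\infty$. Then $I'$ is unbounded. Lemma~\ref{clock}(c), applied to $I'$, shows that $e$ is eventually off. This contradicts Lemma~\ref{clock}(d) for $I$.
\end{proof}

\begin{lemma}\label{long}
Let $I$ be a run of level $k$.
\begin{itemize}
\item[{\rm(a)}] If the run finishes, then $t_J-\tin\ge R^{K-k}$.
\item[{\rm(b)}] Suppose that $I$ is unbounded, the run does not finish, and $x(t)\to x^*$. Then $x^*$ has two coordinates in $(0,1)$ whose principal submatrix of $Q$ is indefinite. In particular, $x^*$ is not a local minimizer.
\end{itemize}
\end{lemma}

\begin{proof}
We use downward induction on $k$. Level $K$ has no gates. For it, (a) follows from Lemma~\ref{clock}(b), and (b) is vacuous by Lemma~\ref{clock}(d).

Let $k<K$. If the run finishes, then by Lemma~\ref{call} the interval $[\tin,t_J)$ contains $R$ disjoint runs of level $k+1$ that finish. This gives (a).

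In the situation of (b), the first cell that never fires is a gate. If it belongs to a call, then Lemma~\ref{call} gives an unbounded run of level $k+1$ that does not finish, and we apply the induction hypothesis. Otherwise it belongs to a comparison, which has no winner by Lemma~\ref{calib}(a). Then $\hat x^*_{c_1},\hat x^*_{c_2}\le0.1$.

Property (A1) gives $\|x^*-\bar h(x^*)\|\le\eps$, so both normalized inputs at $x^*$ are at most $0.1+o(1)$. Since $c_3$ is off, formula~\eqref{master} for $c_2$ yields $\hat x^*_{c_1}\ge0.008$. The target is therefore eventually off, and~\eqref{master} for $c_1$ yields $\hat x^*_{c_2}\ge0.008$. The submatrix of $Q$ on $c_1,c_2$ has diagonal entries $1+o(1)$ and off-diagonal entry $100+o(1)$, so it is indefinite.
\end{proof}

\subsection{Proof of the theorem and its consequences}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $x(\cdot)$ be the $(\eps/2)$-admissible path given by Lemma~\ref{adm}. The points in the theorem are values of this path at times at most $T$. For large $n$ we have $T<R^{K-1}$ and $T^{-15}\le\eps/2$. The weights at $z$ sum to at most $2n^{-3}$, so
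\begin{equation}\label{timer}
\tfrac12n^{-2}\le\partial_zf\le2n^{-2}\quad\text{on } C .
\end{equation}
In particular, every KKT point has $x_z=0$.

\smallskip\noindent{\sc Claim.} \textit{There is a first time $\tin$ at which $x_z\le n^{-3}$, and $[\tin,\infty)$ is a run of level~$1$.}

\smallskip
In case (ii), $\tin=0$ and (R2) holds because $\sigma\le\kappa^8/2$. In case (i), by~\eqref{timer} and $\rho\ge n$, the coordinate $x_z$ decreases at a rate between $\min\{x_z,n^{-2}/2\}$ and $2n^{-2}$. For~\eqref{dca}, the rate means the decrease in one step divided by $\tau$. Hence $\tin$ is finite, and $x_z\ge1/(2n)$ until time $n/4$.

During that initial period $z$ blocks all of $V_{\ge1}\setminus O_1$. These variables are at most $\eps$ from time $\Theta$, and the members of $O_1$ satisfy $\hat x_v=1+O(1/n)$ from time $2\Theta$. The members of $O_1$ block all of $V_{\ge1}\setminus O_1$ except $b_0$, and $z$ blocks $b_0$ until $\tin$. So (R2) follows by persistence.

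By~\eqref{timer} and persistence, from $\tin$ the variable $z$ is blocked and $x_z\le2n^{-3}$. From $\tin+\Theta$ we have $x_z\le\eps$. The terms $E$ and $\zeta$ change each input by at most $(n+1)\kappa^5$. This gives (R1), and (R3) holds with $Z=V_0$. The claim is proved. The same verification applies to any $\eps$-admissible path whose value at $\tin$ is within $\eps$ of $x(\tin)$.

\smallskip
(a) Suppose that $x^*$ is a local minimizer and $\|x(t_*)-x^*\|\le T^{-15}$ for some $t_*\le T$. Since $x^*_z=0$, we have $t_*\ge\tin$. Replace the path by the constant $x^*$ from time $t_*$. By Lemma~\ref{freeze} the new path is $\eps$-admissible, and $[\tin,\infty)$ is a run of level~1 for it. If this run finished, it would do so by time $t_*<R^{K-1}$, contrary to Lemma~\ref{long}(a). So it does not finish, and Lemma~\ref{long}(b) shows that $x^*$ is not a local minimizer. This is a contradiction.

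(b) Suppose that $x(t)$ converges to a local minimizer $x^*$. By Lemma~\ref{long}, the run finishes and $t_J>T$. By Lemma~\ref{clock}(c), $x^*_{b_J}\ge0.9\kappa$, whereas $x_{b_J}(t)<0.1\kappa$ for $\tin\le t\le T$. For $t<\tin$ we have $x_z(t)-x^*_z>n^{-3}$. In both cases $\|x(t)-x^*\|\ge n^{-8}$.

Finally, the lock $a_1b_1$ has weight $100n$. So $\lambda_{\max}(Q)>n$, which is $\lambda_{\max}(Q)>n^{-20}$ in the original normalization.
\end{proof}

We now return to the original normalization and state the result in the Gaussian model.

\begin{corollary}\label{smoothed}
Add independent centered Gaussian variables with standard deviation $n^{-61}$ to all entries of $\bar q$ and all entries of $\bar Q$ on or above the diagonal, keeping the matrix symmetric. Choose $x^0$ uniformly in $C$, independently of the data. Run~\eqref{flow} with a fixed $\rho\ge n^{-20}$, or DCA with a fixed $\rho>\lambda_{\max}(\bar Q)+n\sigma$. With probability at least $1-2/n$, the method converges to a strict local minimizer but stays at distance at least $n^{-8}$ from it up to time $\eta T$, respectively for $T$ iterations.
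\end{corollary}

\begin{proof}
The hypotheses of Theorem~\ref{main}(i) hold with probability at least $1-2/n$. It suffices to prove that on this event the method converges almost surely to a strict local minimizer.

Almost surely all principal submatrices of $Q$ are nonsingular, so there are finitely many KKT points. Almost surely each of them is also strictly complementary. Indeed, at the stationary point of a face, the derivative in a fixed coordinate $i$ equals $q_i$ plus a function of the other data. Let $F$ be the set of coordinates of such a KKT point that lie in $(0,1)$. The point is a strict local minimizer unless $Q_{FF}$ has a negative eigenvalue.

The solution of~\eqref{flow} converges by Theorem~\ref{known}. We exclude the other KKT points as in~\cite{LSJR}. Near a strictly complementary KKT point the vector field is affine. Its matrix is block triangular, with diagonal blocks $-Q_{FF}/(\rho\eta)$ and $-I/\eta$. If $Q_{FF}$ has a negative eigenvalue, then a trajectory converging to this point lies in a fixed proper affine subspace at all large integer times. The field is globally Lipschitz, so its flow maps have Lipschitz inverses. Hence these trajectories start in a null set.

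For DCA we have $f(x^{m+1})\le f(x^m)-\frac\rho2\|x^{m+1}-x^m\|_2^2$. So the steps tend to zero and all cluster points are KKT points. As there are finitely many of these, the sequence converges. For large $m$ the coordinates outside $F$ are constant, and $w^m=(\nabla f(x^m))_F$ satisfies
\[
w^{m+1}=(I-Q_{FF}/\rho)\,w^m,\qquad w^m\to0 .
\]
If $Q_{FF}$ has a negative eigenvalue, then $w^m$ is orthogonal to a corresponding eigenvector. Therefore
\[
\det\big[\,w^m,\;Q_{FF}w^m,\;\dots,\;Q_{FF}^{|F|-1}w^m\big]=0 .
\]
Fix $x^0$, $m$, $F$, and the pattern of truncations in the first $m$ steps. The determinant is then a polynomial in $(Q,q)$. It is not the zero polynomial: for $q=(1,\dots,1)^\top$ and $Q=s\,{\rm diag}(1,\dots,n)$ with small $s\ne0$, it is a nonzero multiple of a Vandermonde determinant. For each $x^0$ there are countably many such polynomials, and almost surely none of them vanishes.
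\end{proof}

\begin{remark}
Algorithm~1 of~\cite{Thieu} stops when the velocity in~\eqref{flow} is below a tolerance. Suppose that this tolerance is at most $\eps/(\eta\max\{1,n^{21}\rho\})$, and that the algorithm stops by time $\eta T$ in the setting of Theorem~\ref{main}. By the proof of Lemma~\ref{adm}, its output $x^*$ satisfies $\|x^*-\bar h(x^*)\|\le\eps$ for the rescaled problem. The proof of assertion (a) then applies to $x^*$. So the output has a direction of negative curvature along which one can move both ways within $C$.
\end{remark}

\begin{remark}
For a prescribed initial point, the exponent $60$ can be replaced by any $\gamma\in(0,60)$. Take the instance of dimension $m=\lfloor n^{\gamma/60}\rfloor$ and add $n-m$ variables with zero rows in $\bar Q$, with $\bar q_i=1$, and with $x^0_i=0$. Under perturbations of size $n^{-\gamma}$ the new variables never move. Assertion (b) then holds with a time bound $n^{c\ln n/\ln\ln n}$, where $c>0$ depends only on $\gamma$.
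\end{remark}

\section{Examples}\label{S4}

\subsection{First example}

A probe can measure a quantity that is much smaller than the error in the probe's own input.

\begin{example}
For $0<r,\theta<1$ and $|\zeta|<1/2$, consider on $[0,1]^2$ the function
\[
f(x)=\tfrac12x_1^2+\tfrac12x_2^2+\theta^{-1}x_1x_2-\big(\tfrac12+\zeta\big)x_1-rx_2 .
\]
At $(0,r)$ we have $\partial_2f=0$ and $\partial_1f=r/\theta-\frac12-\zeta$. So this point is a strict local minimizer if $r>\theta(\frac12+\zeta)$, and it is not a KKT point if $r<\theta(\frac12+\zeta)$. The error $\zeta$ moves the threshold only by $\theta\zeta$. For this reason level $k$ can calibrate other variables to a finer absolute precision than its own.
\end{example}

\subsection{Second example}

A comparison can end in a tie. This is why the clock waits at a gate, and why Theorem~\ref{main} concerns local minimizers rather than all KKT points.

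\begin{example}
On $[0,1]^2$, let
\[
f(x)=\tfrac12x_1^2+\tfrac12x_2^2+100x_1x_2-\tfrac12(x_1+x_2)-\zeta x_1 ,
\]
and take $\rho=\eta=1$ and $x^0=0$. For $\zeta=0$, the solution of~\eqref{flow} is $x_1(t)=x_2(t)=(1-e^{-101t})/202$. Its limit is an interior saddle point. By continuous dependence on the data, the trajectory stays near this point for an arbitrarily long time when $\zeta$ is small. So no fixed waiting time can replace the sensor of a comparison.
\end{example}

\section{Concluding Remarks}\label{S5}

Neither the projected dynamical system nor DCA has polynomial smoothed complexity on box-constrained IQPs. The lower bound holds on a whole ball of objective functions, so it does not depend on the distribution of the noise within that ball.

The result is asymptotic, and we have not tried to optimize its constants. It concerns the schemes~\eqref{flow} and~\eqref{dca}, and it does not exclude faster algorithms of another kind. We perturb the objective but keep the box fixed.

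We have no matching upper bound. Gaining a polynomial factor in precision costs at least logarithmically many switches per target, which limits our construction to $O(\log n/\log\log n)$ levels. This leaves the following problem.

\medskip\noindent\textit{Question: Under Gaussian noise of inverse polynomial size on all coefficients, and from an initial point independent of the noise, do~\eqref{flow} and DCA approach their limits in quasi-polynomial time with high probability?}

\end{document}
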